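# Coloring and Stable-Set bounds based on lift-and-project: a polynomial gap for three colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite hierarchy of Lovász and Schrijver for Coloring and Stable-Set. We construct graphs on $n$ vertices that need $n^{\delta}$ colors, although polylogarithmically many rounds fail to refute 3-colorability. In particular, one exponent $\delta>0$ serves for every constant number of rounds. With a larger constant number of colors the gap grows to $n^{1-\eta}$, for any $\eta>0$. We also show that each fixed level of the exact subgraph hierarchy leaves a polynomial gap.

## 1 Introduction

All graphs $G=(V,E)$ in this paper are finite and simple, and $n=|V|$. A set of pairwise nonadjacent vertices is stable, and $\alpha(G)$ is the largest size of such a set. The chromatic number $\chi(G)$ is the least number of stable sets covering $V$, so $\chi(G)\ge n/\alpha(G)$.

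Even 3-colorable graphs are poorly understood. Deguchi, Kawarabayashi, Yoneda and Yoneda [7] color them with $O(n^{0.1537})$ colors in polynomial time, and conjecture that every positive exponent can be reached. Recent hardness results such as [16] concern a constant number of colors.

Pucher and Rendl [17] test $t$-colorability with a semidefinite program $P(t)$. Its value is zero exactly when some matrix $Y$ satisfies
$$tY\succeq J,\quad \operatorname{diag}(Y)=e,\quad Y\ge0,\quad Y_{ij}=0\ \ \forall [i,j]\in E. \tag{1}$$
They add the cuts $\sum_{i\in C}Y_{ij}\le1$ for cliques $C$, improve the bounds on benchmark graphs, and propose a comparison with hierarchies such as [1]. Such cuts arise by multiplying valid inequalities by variables, see also [11]. This raises the question of how much can be gained by repeating the multiplication.

Lovász and Schrijver [14] formalized this process. For convex $K\subseteq[0,1]^N$, the set $N_+(K)$ consists of all $x$ for which a symmetric matrix $X$ satisfies
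$$\operatorname{diag}(X)=x,\quad X\succeq xx^T,\quad Xe_p\in x_pK,\quad x-Xe_p\in(1-x_p)K\quad\forall p. \tag{2}$$
It is a convex subset of $K$ containing all 0-1 points of $K$. We start from
$$R_t(G)=\Big\{x\in\mathbb R_{\ge0}^{V\times\{1,\dots,t\}}:\ \sum_a x_{ia}=1\ \ \forall i,\quad x_{ia}+x_{ja}\le1\ \ \forall [i,j]\in E,\ \forall a\Big\}$$
and write $R_t^k(G)$ for the result of $k$ rounds of $N_+$. For $x\in R_t(G)$ and $K\subseteq R_t(G)$, the last condition in (2) is redundant, since the others give $\sum_aXe_{ia}=x$.

If $R^k_t(G)$ is empty, then $\chi(G)>t$. Two rounds already dominate the strengthened $P(t)$. Indeed, $Y_{ij}=\sum_aX_{ia,ja}$ satisfies (1), and it satisfies the cuts because one round implies the clique inequalities [14].

Our main result, Theorem 10, is that for every $q$ there are $\delta>0$ and arbitrarily large graphs with
$$\chi(G)\ge n^{\delta}\qquad\text{and}\qquad R_3^k(G)\neq\emptyset\quad\text{for all }k\le(\log n)^q .$$
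Thus the conjecture of [7] cannot be proved by an argument that uses only the feasibility of a constant, or even logarithmic, number of these rounds.

Polynomial gaps for three colors are known for the basic semidefinite relaxations [12, 8] and for Charikar's strengthening [6]. The closest result for many rounds is due to Georgiou, Magen, Pitassi and Tourlakis [10], who treat vertex cover on Frankl–Rödl graphs. There the exponent of the gap tends to zero as the number of rounds grows, and the analysis reaches about $\sqrt{\log n/\log\log n}$ rounds. Tulsiani [19] treats the stronger Lasserre hierarchy, but his gaps are constant when the relaxation uses a constant number of colors.

We borrow polynomials with a double zero from [6, 10], random subgraphs of Frankl–Rödl graphs from [4], and local rounding in sparse graphs from [2, 18]. The new ingredient stops errors from accumulating. In each round we project away the directions used so far, and we choose a matrix with no linear term in the remaining inner products. By Bessel's inequality, the total change at a vertex is then at most a constant times its squared projection on the used directions. This is large for few vertices, and those are colored outright.

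We end with notation. The all-ones vector and matrix are $e$ and $J$, and $e_p$ is a standard unit vector. The subgraph induced by $U$ is $G_U$, the orthogonal projection onto a subspace $W$ is $P_W$, and logarithms have base 2. We write $x_i=(x_{i1},x_{i2},x_{i3})^T$, and $X_{ij}$ for the corresponding $3\times3$ blocks. In Sections 2–4 all constants in $O(\cdot)$ are absolute.

## 2 Semidefinite matrices for $N_+$

We first construct the matrices used in (2). Suppose each vertex $i$ has a unit vector $v_i$ and a probability vector $x_i$. We call the support $L_i\subseteq\{1,2,3\}$ of $x_i$ the *list* of $i$. Let $\Pi_i$ be the orthogonal projection onto the vectors in $\mathbb R^3$ that are supported on $L_i$ and have sum zero. Put $\theta_i=1,-2,0$ for $|L_i|=3,2,1$, respectively. Given a subspace $W$, set
$$s_{ij}=\langle v_i,v_j\rangle,\qquad z_{ij}=\langle v_i,(I-P_W)v_j\rangle,\qquad w_{ij}=z_{ij}^3 .$$

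**Lemma 1.** *Let $\varepsilon>0$ be sufficiently small and $1-\varepsilon\le\rho\le1$. Whenever $|L_i|\ge2$, assume that $|P_Wv_i|\le\varepsilon$ and that the nonzero entries of $x_i$ are within $\varepsilon$ of $1/|L_i|$. Then there is a nonnegative symmetric $X\succeq xx^T$ with $X_{ii}=\operatorname{Diag}(x_i)$ and*
$$X_{ij}=x_ix_j^T+\Big(\frac29w_{ij}+\frac{\theta_i\theta_j}{18}w_{ij}^2\Big)\Pi_i\Pi_j+z_{ij}^2H_{ij}\qquad(i\ne j), \tag{3}$$
*where $H_{ij}=\Pi_iH_{ij}\Pi_j$ has entries $O(\varepsilon)$. Moreover, $X_{ij}$ has zero diagonal if $s_{ij}=-\rho$ and $|L_i|+|L_j|\ge5$.*

*Proof.* Vertices with $|L_i|=1$ contribute zero rows to $X-xx^T$, so we omit them. We use the factorization norm
$$\|M\|=\min\Big\{\max_{i,j}|p_i||q_j| : M_{ij}=\langle p_i,q_j\rangle\ \ \forall i,j\Big\}.$$
It bounds every entry. Tensoring factorizations shows that it is submultiplicative for entrywise products.

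Put $\lambda_{ij}=(\rho+\langle P_Wv_i,P_Wv_j\rangle)^{-3}$. We have $\|z\|\le1$, and a power series expansion gives $\|\lambda-J\|=O(\varepsilon)$. If $s_{ij}=-\rho$, then $\lambda_{ij}w_{ij}=-1$. Choose an even $m$ between $1/\varepsilon$ and $2+1/\varepsilon$, so that $\|\lambda\|^m=O(1)$. The convex polynomial
$$\psi(y)=1+y+\frac{y+y^m}{m-1}$$
has a double zero at $-1$ and is therefore nonnegative.

Consider $i,j$, possibly equal, with $|L_i|+|L_j|\ge5$, and let $a\in L_i\cap L_j$. Put $\beta=1/3$ if both lists have size three, and $\beta=-1/3$ otherwise. Dropping the index $ij$, the entry $(a,a)$ of the middle term in (3) equals
$$\frac{(1+w)(1+\beta w)-1}{|L_i||L_j|}.$$
Define
$$\phi^a=z\Big[x_{ia}x_{ja}\Big(\lambda-1+\frac{\lambda+\lambda^mw^{m-1}}{m-1}\Big)(1+\beta w)+\Big(x_{ia}x_{ja}-\frac1{|L_i||L_j|}\Big)(1+\beta+\beta w)\Big].$$
Adding $z^2\phi^a$ to the entry $(a,a)$ of the first two terms in (3) gives exactly
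$$x_{ia}x_{ja}\,\psi(\lambda w)(1+\beta w). \tag{4}$$
This number is nonnegative, and it vanishes if $s_{ij}=-\rho$. For each fixed pair of lists, the matrix $(\phi^a_{ij})$ has norm $O(\varepsilon)$.

We extend these corrections to blocks $Z_{ij}=\Pi_iZ_{ij}\Pi_j$.

- For two lists of size three, take the unique symmetric block with zero row sums and diagonal $(\phi^1,\phi^2,\phi^3)$.
- For $|L_i|=3$ and, say, $L_j=\{1,2\}$, take $Z_{ij}=Z_{ji}^T=(\phi^1,-\phi^2,\phi^2-\phi^1)^T(1,-1,0)$.
- For two lists of size two, take zero.

Then $Z$ is symmetric and $\nu:=\|Z\|=O(\varepsilon)$.

Next we restore semidefiniteness. Write $Z_{ia,jb}=\langle p_{ia},q_{jb}\rangle$ with vectors of squared length at most $\nu$, and put
$$h_{ia}=p_{ia}-q_{ia},\qquad M_{ij}=12\nu+\sum_a\langle h_{ia},h_{ja}\rangle .$$
Then $M\succeq0$ and $0\le M_{ij}\le24\nu$. For every vector $f$,
$$f^TZf\ge-\frac14\Big|\sum_{i,a}f_{ia}h_{ia}\Big|^2\ge-\sum_a\Big|\sum_if_{ia}h_{ia}\Big|^2\ge-f^T(M\otimes I_3)f .$$
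The matrix with entries $(1+s_{ij}/\rho)^2-1$ is positive semidefinite. By the Schur product theorem, the blocks
$$H_{ij}=Z_{ij}+(1+s_{ij}/\rho)^2M_{ij}\Pi_i\Pi_j$$
therefore form a positive semidefinite matrix. We use them in (3).

The last two terms in (3), taken also for $i=j$, form a matrix $\Gamma\succeq0$. We have $\Gamma_{ii}\preceq(5/18+O(\varepsilon))\Pi_i$ if $|L_i|=3$, and $\Gamma_{ii}\preceq(4/9+O(\varepsilon))\Pi_i$ if $|L_i|=2$. On the other hand,
$$\operatorname{Diag}(x_i)-x_ix_i^T\succeq(1/|L_i|-O(\varepsilon))\Pi_i .$$
Hence $X-xx^T\succeq\Gamma\succeq0$.

It remains to check the signs in (3). Entries outside $L_i\times L_j$ vanish. A corrected diagonal entry is (4) plus a nonnegative multiple of $(1+s_{ij}/\rho)^2$, which also proves the last assertion. Up to $O(\varepsilon)$, all other entries are at least $1/54$, $1/9$ and $1/36$ for list sizes $(3,3)$, $(3,2)$ and $(2,2)$, respectively. ∎

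## 3 Colorings of sparse graphs

Put $\kappa=10^{-5}$. We call $G$ *$n_0$-sparse* if its girth exceeds $1/\kappa$ and each set $U$ with $|U|\le n_0$ spans at most $(1+\kappa)|U|$ edges. A set is *closed* if it contains every path with at most nine edges whose ends it contains. Intersections of closed sets are closed, so every set has a smallest closed superset, its *closure*.

**Lemma 2.** *If $G$ is $n_0$-sparse and $17|U|\le n_0$, then the closure of $U$ has at most $17|U|$ vertices.*

*Proof.* Let $U\ne\emptyset$. As long as the current set is not closed, add a path with two to nine edges that meets the set exactly in its ends. Suppose $2|U|$ steps are possible. They add $m\le16|U|$ vertices and at least $m+2|U|>(1+\kappa)(m+|U|)$ edges. This contradicts sparsity. ∎

Given $y\in R_3(G)$, we call an edge $[i,j]$ *loose* if $y_{ib}+y_{jb}\le39/40$ for all colors $b$.

**Lemma 3.** *Let $G$ be $n_0$-sparse, $|U|\le n_0$ and $y\in R_3(G_U)$. If every path with three edges in $G_U$ contains a loose edge, then $y$ is a convex combination of proper 3-colorings of $G_U$.*

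*Proof.* Two probability vectors $p,q$ with $p+q\le e$ are the marginals of a random pair of distinct colors, by Hall's condition. So a random coloring can be extended along a pendant path with any marginals that satisfy the edge inequalities. By induction on $|U|$, we may assume that $G_U$ has minimum degree at least two.

Then $G_U$ contains a path $Q$ with $10^4$ vertices, all of degree two. This is clear if some component is a cycle. Otherwise, the degrees larger than two sum to at most $6\kappa|U|$. The edges, of which there are at least $|U|$, thus split into at most $3\kappa|U|$ chains with inner vertices of degree two, and one chain is long enough.

It suffices to write $y$ as an average of points of $R_3(G_U)$ that agree with $y$ outside $Q$ and are integral at some vertex of $Q$. We can then color $U\setminus Q$ by induction and extend from both ends of $Q$ towards that vertex.

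The loose edges cut $Q$ into segments of at most three vertices. On each segment fix a distribution $\pi$ of proper colorings with marginals $y$. Select 40 disjoint windows of 81 consecutive segments each. In every window we define distributions $\pi'\le40\pi$, working outwards from the middle. On the middle segment, $\pi'$ is concentrated on a most likely coloring.

Suppose $\pi'$ has been defined on a segment and has total variation distance $\tau$ from $\pi$. Let $p'$ be its marginal at the outer end, and $q$ the original marginal at the next vertex. If $p'+q\le e$, we leave the next segment unchanged. Otherwise $\tau':=p'_b+q_b-1>0$ for some $b$, and looseness gives $\tau'\le\tau-1/40$. On the next segment we remove mass $\tau'$ proportionally from the colorings that start with $b$, and add it proportionally to the others.

The inequality for $b$ is now tight, which implies the inequalities for the other colors. The new distance is $\tau'$, and no probability has grown by more than a factor $1/(1-q_b)\le40$. After 40 steps the distance is zero, so the outermost segments of the window are unchanged.

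The distributions $\pi''=(40\pi-\pi')/39$ are at most $\frac{40}{39}\pi$, so they also satisfy the inequalities on loose edges. Choose one window uniformly at random. Use $\pi'$ there and $\pi''$ in the other windows. The resulting points have the required properties and average to $y$. ∎

## 4 Feasible points for $R_3^k(G)$

From now on $\varepsilon$ is a sufficiently small absolute constant. In this section $G$ is $n_0$-sparse with maximum degree at most $\Delta$. Its vertices carry unit vectors with $\langle v_i,v_j\rangle=-\rho$ on all edges, where $1-\varepsilon\le\rho\le1$. We put $B(W)=\{i:|P_Wv_i|>\varepsilon\}$ and assume that
$$17(\Delta+1)^3|B(W)|\le n_0\qquad\text{whenever }\dim W\le k. \tag{5}$$
All subspaces below have dimension at most $k$.

Let $T(W)$ be the closure of the set formed by $B(W)$ and its neighbors. It grows with $W$. A set $S\supseteq T(W)$ is *admissible* if each of its vertices is joined to $T(W)$ by a path in $G_S$ with at most two edges. Lemma 2 and (5) give $|S|\le n_0$. The *level* of a vertex is its distance from $S$. Vertices whose level is at least three, or infinite, are *free*.

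**Lemma 4.** *A vertex of level $h\in\{1,2\}$ has exactly one neighbor of level at most $h$.*

*Proof.* It has a neighbor of level $h-1$. Suppose it has another one of level at most $h$. Continue from both along shortest paths to $S$, and then inside $S$ to $T(W)$. This gives a walk without immediate reversals and with at most $2h+5\le9$ edges. By the girth condition it is a path, which contradicts the closedness of $T(W)$. ∎

We call this neighbor the *parent*, and the other neighbors the *children*. The ancestor in $S$ is the *root*. A family $x$ of probability vectors is a *state* for $W$ if, for some admissible $S$, the following conditions hold. Distances are taken in the maximum norm.

- **(S1)** On $S$, $x$ is the incidence vector of a proper coloring.
- **(S2)** If $i$ is free, then $x_i$ is within $2|P_Wv_i|^2$ of $(\frac13,\frac13,\frac13)$.
- **(S3)** Let $i$ have level 1 or 2, and let its root have color 3. Then $x_i$ is within $\varepsilon+2|P_Wv_i|^2$ of $(\frac12,\frac12,0)$ or $(\frac14,\frac14,\frac12)$, respectively, and $x_{i3}=0$ on level 1. The same holds with the colors permuted.

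Since $|P_Wv_i|\le\varepsilon$ outside $S$, Lemma 4 shows that every state lies in $R_3(G)$. For a vertex $c$, let $S_c$ consist of $S$, the vertex $c$ and, if $c$ has level 2, its parent.

**Lemma 5.** *For every state $x$ there is a symmetric $X\succeq xx^T$ with diagonal $x$ such that each nonzero column $Xe_{ca}$ is $x_{ca}$ times a convex combination of points $y\in R_3(G)$ with the following properties.*

*(a) The point $y$ is integral on $S_c$, and its support lies in that of $x$.*

*(b) We have $\|y_i-x_i\|_\infty\le2z_{ci}^2$, unless $i$ lies in $S_c$ or is a child of a level 1 vertex in $S_c$.*

*(c) Every edge without an end in $S_c$ is loose or joins levels 1 and 2.*

*Proof.* Give each vertex $j$ of level 1 an independent random color $\xi_j$ with distribution $x_j$. We define $x^\xi$ by fixing these colors and updating the children. If the root of $j$ has color 3, a child $i$ receives
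$$\Big(0,\frac{x_{i2}}{x_{j1}},1-\frac{x_{i2}}{x_{j1}}\Big)\ \text{ if }\xi_j=1,\qquad \Big(\frac{x_{i1}}{x_{j2}},0,1-\frac{x_{i1}}{x_{j2}}\Big)\ \text{ if }\xi_j=2 .$$
The other root colors are treated in the same way. Then $\mathbb E\,x^\xi=x$. In $x^\xi$, lists have size one on levels 0 and 1, size two on level 2, and size three at free vertices.

Lemma 1, with $O(\varepsilon)$ in place of $\varepsilon$, provides matrices $X^\xi$. Their mean $X$ has diagonal $x$, and $X\succeq\mathbb E\,x^\xi(x^\xi)^T\succeq xx^T$.

Fix $(c,a)$. Where $x^\xi_{ca}>0$, put $y^\xi=X^\xi e_{ca}/x^\xi_{ca}$. Elsewhere this column of $X^\xi$ vanishes. The weight $x^\xi_{ca}$ depends only on $\xi_{j_0}$, where $j_0$ is the level 1 vertex of $S_c$. Hence $Xe_{ca}/x_{ca}$ is a convex combination of the points $y=\mathbb E[y^\xi\mid\xi_{j_0}]$. If $S_c$ has no vertex of level 1, the weight is constant and we take $y=\mathbb E\,y^\xi$.

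Each $y^\xi_i$ is a probability vector supported on $L_i$, and $y^\xi_c=e_a$. This gives (a), as well as the inequalities for all edges with an end on level 0 or 1. The other edges at $c$ are covered by the last assertion of Lemma 1. From (3) we get $\|y^\xi_i-x^\xi_i\|_\infty\le2z_{ci}^2$ for $i\ne c$, and averaging gives (b). It remains to prove (c), which also supplies the missing edge inequalities.

We suppress errors of order $\sqrt\varepsilon$. Put $\zeta=|L_c|\Pi_ce_a$. According as $\theta_c=1,-2,0$, this vector is a permutation of $(2,-1,-1)$, a permutation of $(1,-1,0)$, or zero. Let $\bar x_i$ be uniform on $L_i$. For $i\ne c$, equation (3) becomes
$$y_i^\xi=\bar x_i+\Big(\frac29w_{ci}+\frac{\theta_c\theta_i}{18}w_{ci}^2\Big)\Pi_i\zeta .$$
In particular $y^\xi_{ib}\le8/9$ if $i$ is free.

By Lemma 4, an edge $[i,j]$ that we must show to be loose has a free end $i$, and $j$ is free or of level 2. Since $|v_i+v_j|^2\le2\varepsilon$, we may write $w_{ci}=w$ and $w_{cj}=-w$ with $|w|\le1$. If $j$ is free, then
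$$y^\xi_{ib}+y^\xi_{jb}=\frac23+\frac{\theta_c\zeta_b}{9}w^2\le\frac89 .$$
Now let $j$ have level 2. If $b\notin L_j$, the sum is again at most $8/9$. If $L_j=\{b,b'\}$ and $b''$ is the third color, then
$$y^\xi_{ib}+y^\xi_{jb}=\frac56-\frac{\zeta_{b''}}9w+\frac{\theta_c\zeta_{b'}}{18}w^2\le\frac{19}{18}. \tag{6}$$

If the parent of $j$ is $j_0$, then $\zeta=0$ or $L_c=L_j$. Thus $\zeta_{b''}=0$, and (6) is at most $17/18$.

Otherwise, $L_j$ is one of two lists, each with probability $1/2$. If $b$ lies in both, the average of (6) is
$$\frac56+\frac{\zeta_b(2w-\theta_cw^2)}{36}\le\frac{17}{18}.$$
If $b$ lies in only one, the average sum is at most $\frac12(\frac{19}{18}+\frac89)=\frac{35}{36}$. In all cases $y_{ib}+y_{jb}\le\frac{35}{36}+O(\sqrt\varepsilon)\le\frac{39}{40}$. ∎

The points $y$ can be far from a state at vertices with large $|z_{ci}|$. We repair this by coloring those vertices.

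**Lemma 6.** *If $\dim W<k$, each point $y$ from Lemma 5 is a convex combination of states for $W'=W+\mathbb Rv_c$.*

*Proof.* Since $(I-P_W)v_c$ has length at most one,
$$|P_Wv_i|^2+z_{ci}^2\le|P_{W'}v_i|^2\qquad\forall i. \tag{7}$$
Let $S'$ consist of $S$, of $T(W')$, and of the children and grandchildren of the level 1 vertices in $T(W')$. This set is admissible for $W'$. As $c\in B(W')$, it contains all exceptions listed in Lemma 5(b).

Consider a vertex $j$ of old level 1. If $j\in S'$, then $j\in T(W')$, so its children and grandchildren lie in $S'$. If $j\notin S'$, Lemma 4 applied to $S'$ shows that $j$ and its children keep their levels and parents.

Call the remaining vertices of new level 1 or 2 *fresh*. By the preceding paragraph, the fresh vertices and their roots were free. None of them lies in $B(W')$, because $S'$ contains $B(W')$ and its neighbors. By (S2), Lemma 5(b) and (7), their vectors $y_i$ are within $2\varepsilon^2$ of uniform.

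The edges between the old levels 1 and 2 form disjoint stars. By Lemma 5(c), we can therefore apply Lemma 3 to $S'\setminus S_c$. Since $y\in R_3(G)$ is integral on $S_c$, we obtain a random proper coloring of $S'$ with marginals $y$.

For a fresh vertex $i$ with parent $j$, choose a $3\times3$ matrix with zero diagonal, row sums $y_j$, column sums $y_i$, and all other entries $1/6+O(\varepsilon^2)$. This is possible because the six off-diagonal positions connect all rows and columns, so any small change of the sums with equal totals can be absorbed. Use these matrices to extend the random coloring from parents to fresh children.

Given the coloring of $S'$, define $x'$ to be its incidence vector on $S'$, the conditional marginals at fresh vertices, and $y$ elsewhere. Then $\mathbb E\,x'=y$. Fresh vertices satisfy (S3) with error $O(\varepsilon^2)\le\varepsilon$. All other vertices outside $S'$ satisfy (S2) or (S3) for $W'$ by Lemma 5(a), (b) and (7). ∎

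**Theorem 7.** *Under the assumptions of this section, $\frac13e\in R_3^k(G)$.*

*Proof.* We claim that a state for $W$ lies in $R_3^h(G)$ if $\dim W\le k-h$. This holds for $h=0$. The step from $h$ to $h+1$ follows from Lemmas 5 and 6 and the convexity of $R_3^h(G)$. Finally, $\frac13e$ is a state for $W=\{0\}$, with $S=\emptyset$. ∎

## 5 Gaps for $\chi(G)$ and $\alpha(G)$

Let $0<\gamma\le1/4$, and let $(1-\gamma)d$ be an even integer. The Frankl–Rödl graph $F(d,\gamma)$ has the $n=2^d$ vertices $\{-1,1\}^d$. Two of them are adjacent if their Hamming distance is $(1-\gamma)d$.

We use two known results. The theorem of Frankl and Rödl [9], in the form of [13, Theorem 1.8], gives an absolute constant $C_0$ with
$$\alpha(F(d,\gamma))\le d\,(1-\gamma^2/C_0)^d\,n. \tag{8}$$
Next, let $u$ be uniform, and obtain $u'$ by flipping each coordinate independently with probability $\gamma$. Hypercontractivity [15, Chapters 9–10] gives, for all sets $U,U'$,
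$$\Pr[u\in U,\ u'\in U']\le\big(|U||U'|/n^2\big)^{1/(2-2\gamma)}. \tag{9}$$

Fix $q\ge1$ and an odd integer $\ell>q$, and put $v_u=(u/\sqrt d)^{\otimes\ell}$.

**Lemma 8.** *There is $\mu\in(0,1)$, depending only on $\ell$, such that $|B(W)|\le n^{1-2\mu}$ whenever $d$ is large and $\dim W\le d^q$.*

*Proof.* Let $\Sigma=\mathbb E\,v_uv_u^T$. For independent uniform $u,u'$ we have $\|\Sigma\|_F^2=\mathbb E(u^Tu'/d)^{2\ell}\le(2\ell/d)^\ell$. Hence
$$\mathbb E|P_Wv_u|^2=\langle P_W,\Sigma\rangle\le d^{q/2}(2\ell/d)^{\ell/2}\to0 .$$
So at least half of all vertices satisfy $|P_Wv_u|\le\varepsilon/2$.

Vertices at Hamming distance $h$ have $|v_u-v_{u'}|^2\le4\ell h/d$. Thus $B(W)$ is at distance at least $h=\varepsilon^2d/(16\ell)$ from this half. The bounded differences inequality gives $|B(W)|\le2\exp(-h^2/d)\,n$. ∎

**Lemma 9.** *Let $1/\gamma\ge4$ be an integer and $0<\mu<1$. There is $\delta>0$ such that, for infinitely many $d$, the graph $F=F(d,\gamma)$ has an $n^{1-\mu}$-sparse spanning subgraph $G$ with maximum degree at most $n^{\mu/4}$ and $\alpha(G)\le n^{1-\delta}$.*

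*Proof.* Put $\beta=\gamma\mu/2$ and $g=\lceil4/(\kappa\beta)\rceil$. Fix an integer $M$ that is large in terms of these constants. Let $d=Md'$, where $d'$ runs through the multiples of $2/\gamma$. The graph $F$ is regular of degree $D=\binom d{\gamma d}\ge n^\gamma$. Keep each edge independently with probability $p=n^{3/M}/D$. We show that four events have probability $1-o(1)$.

First, all degrees are at most $2n^{3/M}\le n^{\mu/4}$, by Chernoff's inequality.

Second, there are at most $n^{1-\gamma/2}$ cycles of length at most $g$. Indeed, their expected number is at most $\sum_{h\le g}nD^{h-1}p^h\le gn^{1-\gamma+3g/M}$.

Third, no connected subgraph on $m$ vertices, with $g<m\le n^{1-\mu}$, has more than $(1+\kappa)m$ edges. To see this, apply (9) with $U'=-U$. Exactly $\gamma d$ coordinates are flipped with probability at least $1/(d+1)$. So any $m\le n^{1-\mu}$ vertices span at most
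$$(d+1)nD(m/n)^{1+\gamma}\le Dmn^{-\beta}$$
edges of $F$. A violating subgraph contains a spanning tree and at least $\kappa m$ further edges, and $F$ has at most $n4^mD^{m-1}$ subtrees on $m$ vertices. The probability of a violation of order $m$ is therefore at most
$$n\,(4n^{3/M})^m\,(3n^{3/M-\beta}/\kappa)^{\kappa m}\le n^{1-\kappa\beta m/2}.$$
The sum over $m>g$ tends to zero.

Fourth, we bound the stable sets. Repeating each coordinate $M$ times embeds $F'=F(d',\gamma)$ in $F$. This graph has $n'=n^{1/M}$ vertices, and (8) gives $\alpha(F')\le(n')^{1-\sigma}$ for some $\sigma=\sigma(\gamma)\in(0,1)$.

Let $|U|\ge2n^{1-\sigma/M}$, and move the copy of $F'$ by a random automorphism of the cube. A set of $h$ vertices spans at least $h-\alpha(F')$ edges of $F'$. Hence the expected number of edges of the copy inside $U$ is at least one. These automorphisms act transitively on the edges of $F$, so $U$ spans at least $nD/(n')^2$ edges of $F$. It becomes stable with probability at most $\exp(-nn')$. A union bound over $2^n$ sets shows that no such $U$ becomes stable.

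Fix an outcome in all four events, and delete an edge from each cycle of length at most $g$. The remaining graph is $n^{1-\mu}$-sparse. Each deletion raises the stability number by at most one, so $\alpha(G)\le2n^{1-\sigma/M}+n^{1-\gamma/2}$. ∎

We can now prove the main result.

**Theorem 10.** *For every $q\ge1$ there are $\delta>0$ and arbitrarily large graphs $G$ such that*
$$\alpha(G)\le n^{1-\delta},\qquad\chi(G)\ge n^\delta,\qquad\tfrac13e\in R_3^k(G)\quad\text{for all }k\le(\log n)^q .$$

*Proof.* Take $\ell$ and $\mu$ as in Lemma 8. Choose the integer $1/\gamma\ge4$ so large that $\rho=(1-2\gamma)^\ell\ge1-\varepsilon$, and take $G$ from Lemma 9. Since $\ell$ is odd, $\langle v_u,v_{u'}\rangle=-\rho$ on all edges. For large $n$ we have $17(n^{\mu/4}+1)^3n^{1-2\mu}\le n^{1-\mu}$, which gives (5). Theorem 7 applies. ∎

With more colors the gap becomes nearly as large as possible. We use the randomized products of Berman and Schnitger [5].

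**Corollary 11.** *For all $q\ge1$ and $\eta>0$ there are a constant $t$ and arbitrarily large graphs with $\alpha(G)\le n^\eta$, hence $\chi(G)\ge n^{1-\eta}$, and $\frac1te\in R_t^k(G)$ for all $k\le(\log n)^q$.*

*Proof.* Take $G_0$ on $n_1$ vertices from Theorem 10, applied with $q+1$. Put $m=\lceil2/(\delta\eta)\rceil$ and $t=3^m$. Let $G_1$ be the graph on $m$-tuples of vertices in which two tuples are adjacent if they are adjacent in some coordinate.

A Kronecker product of $m$ points of $R_3^h(G_0)$ lies in $R_t^h(G_1)$. This is immediate for $h=0$, and it follows by induction on taking Kronecker products of the matrices in (2). Feasibility passes to induced subgraphs by taking principal submatrices.

Each stable set of $G_1$ lies in a product of stable sets of $G_0$. There are at most $2^{mn_1}$ such products, each of size at most $n_1^{(1-\delta)m}$. Keep each vertex independently with probability $n_1^{-(1-\delta)m}$. A given product retains $mn_1$ or more vertices with probability at most $1/(mn_1)!$. So some outcome $G$ has $n\ge n_1^{\delta m}/2$ vertices and $\alpha(G)\le mn_1\le n^\eta$. Finally, $(\log n)^q\le(\log n_1)^{q+1}$ for large $n_1$. ∎

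**Corollary 12.** *Apply $k\le(\log n)^q$ rounds of $N_+$ to $\{x\in[0,1]^V:x_i+x_j\le1\ \forall[i,j]\in E\}$. The resulting upper bound on $\alpha(G)$ is at least $n/3$ for the graphs of Theorem 10, and at least $n/t$ for those of Corollary 11.*

*Proof.* Restrict all vectors and matrices in (2) to one color, and use induction on $k$. ∎

## 6 Strengthening of $P(t)$ by exact subgraphs

The cuts of [17] can also be extended by enlarging the subgraphs, as in [1]. Let $\mathrm{COL}(G)$ be the convex hull of the matrices $\sum_as_as_a^T$, where the $s_a$ are the incidence vectors of a partition into any number of stable sets. Level $k$ of the exact subgraph hierarchy adds to (1) the conditions $Y_I\in\mathrm{COL}(G_I)$ for all $|I|\le k$. Related gaps for vertex cover at small fixed levels appear in [3].

**Theorem 13.** *There is $\gamma_0>0$ such that, for $k\ge2$ and $\gamma\le\gamma_0/\log k$, level $k$ is feasible for $F(d,\gamma)$ with $t=3$.*

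By (8), for suitable $\gamma$ these graphs have $\chi\ge n^{\Omega(1/\log^2k)}/\log n$.

*Proof.* Put $s_{uv}=u^Tv/d$, so that edges have $s_{uv}=s_0:=-1+2\gamma$. Let $g$ be a standard Gaussian vector. Partition the vertices into the two classes $\{u:\pm g^Tu>\sqrt d/10\}$ and singletons. Distinct vertices $u,v$ share a class with a probability $f(s_{uv})$.

The Hermite expansion shows that $f$ has nonnegative Taylor coefficients. We have $f(0)>0.42$ and $f(-1)=0$. Differentiating the bivariate normal distribution gives
$$f'(s)=\frac1{\pi\sqrt{1-s^2}}\exp\Big(-\frac1{100(1+s)}\Big).$$
This derivative increases from zero near $-1$, and is bounded away from zero elsewhere. For small $\gamma$, the tangent $\lambda$ to $f$ at $s_0$ therefore lies below $f$ on $[-1,1]$.

Put $\omega=f'(-1+4\gamma)$. For small $\gamma$ we have $f\le\omega$ on $[-1,-1+4\gamma]$, $|\lambda|\le3\omega$ on $[-1,1]$, and $\omega/\gamma^2\le\exp(-1/(800\gamma))$. Define
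$$h(s)=\frac9{10}\big(f(s)-\lambda(s)\big)+\frac{\omega}{\gamma^2}(s-s_0)^2,\qquad Y_{uv}=h(s_{uv})\ \ (u\ne v),\qquad Y_{uu}=1 .$$
Then $h\ge0$, $h(s_0)=0$, $h(1)<1$, and $h-1/3$ has nonnegative Taylor coefficients. Hence $Y$ satisfies (1) with $t=3$.

Let $|I|\le k$, and call a pair *critical* if $s_{uv}\le-1+4\gamma$. Restrict the random partition to $I$. If some class contains a critical pair, which has probability at most $k^2\omega$, replace the partition by singletons. The mean coloring matrix $Y^0$ lies in $\mathrm{COL}(F_I)$.

For distinct $u,v\in I$ put $b_{uv}=Y_{uv}-\frac9{10}Y^0_{uv}$. On critical pairs, $b_{uv}=h(s_{uv})\ge0$, and this is zero on edges. On the other pairs the quadratic term of $h$ is at least $4\omega$, so again $b_{uv}\ge0$. The sum of all $b_{uv}$ is $O(k^4\omega/\gamma^2)$, which is at most $1/10$ if $\gamma_0$ is small.

Give weight $9/10$ to $Y^0$, weight $b_{uv}$ to the partition whose only nonsingleton class is $\{u,v\}$, and the remaining weight to the partition into singletons. This convex combination equals $Y_I$. ∎

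## 7 Summary and Conclusion

We examined two systematic ways of extending the clique cuts of [17]. Repeated semidefinite lift-and-project leaves a gap of $3$ versus $n^\delta$ for polylogarithmically many rounds, and a gap of a constant versus $n^{1-\eta}$ when more colors are allowed. Exact subgraph constraints of any fixed order also leave a polynomial gap.

The exponent $\delta$ in our proof is very small, and we have not tried to optimize it. In Theorem 13 the exponent decreases with $k$, and we do not know whether this can be avoided. Our results do not cover the Lasserre hierarchy, because the second moments chosen in different rounds need not be consistent. Whether that hierarchy can prove the conjecture of [7] remains open.
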